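# The Critical Damping of Non-Linear Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear belief propagation (NLBP) is a message-passing algorithm for approximate MAP inference in collective graphical models. Its authors proved that, on a tree with a convex energy, it finds the global minimum *if* it converges and *if* the limit is positive. We remove both conditions for the damped, feasibility-preserving form of the algorithm, assuming only that the gradient is locally Lipschitz at positive points. For Poisson evidence we also determine how much damping is needed. Let $e^{-D}$ be the smallest probability of a configuration in the individual model, let $M$ be the population size, and let $\Lambda=\sum_a 1/\log(1+M/y_a)$, summed over the non-zero counts $y_a$. NLBP converges geometrically from every positive start whenever the damping parameter satisfies $\alpha\le 1/(1+D+\Lambda)$. When each count is a small fraction of $M$, the condition can be relaxed to $\alpha/(1-\alpha)\le(1-o(1))\min\{2/D,\,1/\Lambda\}$, and both constants are optimal.

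## 1. Introduction

Sun, Sheldon, and Kumar (2015) showed that approximate MAP inference in collective graphical models (CGMs) can be carried out by belief propagation (BP), provided the potentials are recomputed from the gradient of a non-linear energy. Their main theorem says that a strictly positive limit of this algorithm, NLBP, is a stationary point, and that it is a global minimum when the graph is a tree and the energy is convex. They left open whether NLBP converges, even on trees, and reported that enough damping always sufficed in their experiments.

In this paper, we answer the question for their feasibility-preserving schedule. We first show that enough damping gives geometric convergence for every convex energy whose gradient is locally Lipschitz at positive points (Theorem 1). Our main results concern Poisson evidence, the noise model of their bird migration application. We give an explicit damping parameter that works from every start (Theorem 2), and we prove that the worst-case critical value is asymptotically

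$$\min\{2/D,\ 1/\Lambda\}$$

(Theorems 3–5 and Corollary 3). The two terms have different causes. Above $2/D$ the minimizer can be unstable. Above $1/\Lambda$ the iterates can rotate among the observed cells forever, even though the minimizer is locally stable.

The schedule we study is an instance of the generalized conditional gradient method (Bach, 2015), and it is known in mean-field optimization as entropic fictitious play (Chen et al., 2023; Nitanda et al., 2023). For energies with a globally Lipschitz gradient, Ghadimi (2019) proved a linear rate with a constant step, and Peña (2023) and Zhao & Zhu (2021) obtained related rates. Theorem 1 localizes this kind of argument. The Poisson gradient is unbounded, so those results do not apply to it.

The strongest guarantee we know for this method with Poisson evidence is due to Zhao & Freund (2023). With adaptive steps, their bound on the number of iterations needed for error $\epsilon$ has leading term $M^2(D+Y)^2/\epsilon$, where $MY$ is the sum of the counts. For node evidence and a start computed from the counts, we show that

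$$(1+D+2Y)\log\frac{M(D+Y)}{\epsilon}$$

iterations with a constant step suffice (Corollary 1). Other work obtains guarantees by changing the algorithm: Vilnis et al. (2015) use dual averaging, while Singh et al. (2020) and Ringh et al. (2021) use Sinkhorn-type coordinate ascent. None of these results determines the damping that NLBP requires.

## 2. Collective Graphical Models

A CGM describes the aggregate counts of $M$ independent draws from a graphical model (Sheldon & Dietterich, 2011). Let $G=(V,\mathcal E)$ be a tree with at least one edge, let $\mathcal X$ be a finite set with at least two elements, and let

$$p(\mathbf x)\propto\prod_{(i,j)\in\mathcal E}\phi_{ij}(x_i,x_j),\qquad \mathbf x\in\mathcal X^V,$$

with positive potentials. Define

$$D=\max_{\mathbf x}\log\frac1{p(\mathbf x)}.$$

Dynamic programming on the tree computes $D$, and

$$\log 4\le D\le |V|\log|\mathcal X|+\sum_{(i,j)\in\mathcal E}\log\frac{\max\phi_{ij}}{\min\phi_{ij}}.$$

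### 2.1. Approximate MAP Inference

Let $\mathbb L_M$ be the set of non-negative, locally consistent edge tables $\mathbf z$ in which each table sums to $M$. Let $\mathbb L_M^+$ be the subset with positive entries. The relaxed MAP problem of Sheldon et al. (2013) is

$$\min_{\mathbf z\in\mathbb L_M}F(\mathbf z):=E(\mathbf z)-H_B(\mathbf z),\qquad E(\mathbf z)=-\langle\mathbf z,\log\phi\rangle+\ell(\mathbf z).$$

Here $H_B$ is the Bethe entropy and $\ell$ is the evidence term, usually $-\log p(\mathbf y\mid\mathbf z)$. Throughout, $\ell$ is convex and lower semicontinuous on $\mathbb L_M$, and it is finite and differentiable at the points of $\mathbb L_M^+$.

We use some standard facts about trees (Wainwright & Jordan, 2008). Each $\mathbf z\in\mathbb L_M$ determines a unique distribution $q_{\mathbf z}$ that factors over $G$ and has edge marginals $\mathbf z/M$. It has the largest entropy among all distributions with these marginals, and $H_B(\mathbf z)=MH(q_{\mathbf z})-M\log M$. Hence, up to an additive constant,

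$$F(\mathbf z)=M\,\mathrm{KL}(q_{\mathbf z}\|p)+\ell(\mathbf z).$$

Negative entropy is 1-strongly convex in the $\ell_1$ norm. Together with the maximum entropy property, this gives, for every positive $p'$ that factors over $G$ and every $\alpha\in[0,1]$,

$$
\begin{aligned}
\mathrm{KL}(q_{(1-\alpha)\mathbf z+\alpha\mathbf z'}\|p')
&\le \mathrm{KL}\big((1-\alpha)q_{\mathbf z}+\alpha q_{\mathbf z'}\,\|\,p'\big)\\
&\le(1-\alpha)\mathrm{KL}(q_{\mathbf z}\|p')+\alpha\,\mathrm{KL}(q_{\mathbf z'}\|p')-\tfrac{\alpha(1-\alpha)}2\|q_{\mathbf z}-q_{\mathbf z'}\|_1^2 .
\end{aligned}\tag{1}
$$

In particular, $F$ has a unique minimizer $\mathbf z^*$. This minimizer is positive. Otherwise, moving a small fraction $\alpha$ of the way toward a positive point would raise $\ell$ by at most $O(\alpha)$, while by the first line of (1) it would lower the KL term by at least a constant times $\alpha\log(1/\alpha)$.

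### 2.2. Poisson Evidence

A *feature* is a function $f_a:\mathcal X^V\to[0,1]$ that is a sum of edge functions and has maximum 1. The indicator of a cell in a node table or an edge table is a feature. Write $u_a=\mathbb E_{q_{\mathbf z}}f_a$, which is linear in $\mathbf z$. We call the evidence *separable* if $\ell(\mathbf z)=M\sum_a\ell_a(u_a)$ with each $\ell_a$ convex and differentiable on $(0,1]$.

Poisson evidence consists of independent counts $y_a\sim\mathrm{Pois}(\lambda_aMu_a)$. Up to a constant, its negative log-likelihood is $\sum_a(\lambda_aMu_a-y_a\log u_a)$. The linear part is constant on $\mathbb L_M$ if each observed table has a single detection rate. In general we absorb it into the potentials, which changes neither the problem nor the updates, and we let $p$ and $D$ refer to the resulting model.

The zero counts then drop out. Index the others by $a=1,\dots,N$, with $N\ge1$, and set

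$$\eta_a=\frac{y_a}M,\qquad \ell_a(u)=-\eta_a\log u,\qquad Y=\sum_a\eta_a,\qquad \Lambda_b=\sum_a\frac1{\log(1+b/\eta_a)}\quad(b>0).$$

We write $\Lambda=\Lambda_1$. From $2x/(2+x)\le\log(1+x)\le x$ we get $Y\le\Lambda\le Y+N/2$.

**Example.** In the bird migration model, $G$ is a chain of $T$ time steps, $\mathcal X$ is a set of map cells, and there is one count for each cell and time step. With detection rate $\lambda$, the mean of $Y$ is $\lambda T$. Also $N\le T|\mathcal X|$, and $D$ depends only on the movement model of one bird. None of these bounds grows with the number of birds.

## 3. Convergence of the Message Passing Algorithm

Algorithm 1 is the feasibility-preserving schedule of Sun et al. (2015, Algorithm 2). They start from the marginals of $p$, which we call the *default start*. We allow any positive start.

> **Algorithm 1: Damped NLBP**
>
> **Input:** $\mathbf z_0\in\mathbb L_M^+$ and a damping parameter $\alpha\in(0,1)$.
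>
> For $t=0,1,2,\dots$:
> 1. $\widehat\phi_{ij}(x_i,x_j)\leftarrow\exp\{-\partial E(\mathbf z_t)/\partial z_{ij}(x_i,x_j)\}$.
> 2. $\mathbf z^{\rm new}\leftarrow$ the BP marginals of $\widehat\phi$, scaled to sum to $M$.
> 3. $\mathbf z_{t+1}\leftarrow(1-\alpha)\mathbf z_t+\alpha\mathbf z^{\rm new}$.

We will use two reparameterizations of the damping,

$$\beta=\frac\alpha{1-\alpha},\qquad\gamma=\log\frac1{1-\alpha},\qquad\text{so that }\alpha<\gamma<\beta .$$

Let $S(\mathbf x)$ be the vector of edge-cell indicators of $\mathbf x$, and define

$$W_{\mathbf z}(\mathbf x)=-\langle\nabla\ell(\mathbf z),S(\mathbf x)\rangle,\qquad A(\mathbf z)=\log\mathbb E_p\,e^{W_{\mathbf z}},\qquad p_{\mathbf z}=p\,e^{W_{\mathbf z}-A(\mathbf z)}.$$

BP is exact on trees, so $q_{\mathbf z^{\rm new}}=p_{\mathbf z}$. As in the analysis of entropic fictitious play (Nitanda et al., 2023), we measure progress by the duality gap

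$$\Gamma(\mathbf z)=\mathrm{KL}(q_{\mathbf z}\|p_{\mathbf z}).$$

Convexity gives $\ell(\mathbf z^*)\ge\ell(\mathbf z)-M(\mathbb E_{q_{\mathbf z^*}}W_{\mathbf z}-\mathbb E_{q_{\mathbf z}}W_{\mathbf z})$. Substituting $\mathbb E_qW_{\mathbf z}=\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p_{\mathbf z})+A(\mathbf z)$ yields

$$\frac{F(\mathbf z)-F(\mathbf z^*)}M+\mathrm{KL}(q_{\mathbf z^*}\|p_{\mathbf z})\le\Gamma(\mathbf z).\tag{2}$$

By Pinsker's inequality, $\|q_{\mathbf z}-q_{\mathbf z^*}\|_1\le2\sqrt{2\Gamma(\mathbf z)}$. Geometric decay of $\Gamma$ therefore implies geometric convergence of both the objective and the iterates.

When discussing one step from $\mathbf z$ to $\mathbf z^+$, we drop the argument $\mathbf z$ and mark quantities at $\mathbf z^+$ with a plus sign. An unadorned $\mathbb E$ denotes expectation under $p_{\mathbf z}$. Put

$$\Delta=W^+-W,\qquad m=A^+-A=\log\mathbb E\,e^{\Delta}.$$

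Then $\Gamma^+=\mathrm{KL}(q_{\mathbf z^+}\|p_{\mathbf z})+m-\mathbb E_{q_{\mathbf z^+}}\Delta$, and (1) gives

$$\Gamma^+\le(1-\alpha)\Gamma-\tfrac{\alpha(1-\alpha)}2\|q_{\mathbf z}-p_{\mathbf z}\|_1^2+m-\mathbb E_{q_{\mathbf z^+}}\Delta.\tag{3}$$

### 3.1. Convex Energies

**Theorem 1.** *Suppose $\nabla\ell$ is locally Lipschitz on $\mathbb L_M^+$. For every $\mathbf z_0\in\mathbb L_M^+$ there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $t$,*

$$\Gamma(\mathbf z_t)\le(1-\alpha)^t\,\Gamma(\mathbf z_0).$$

*In particular, NLBP converges to the positive global minimizer $\mathbf z^*$.*

*Proof.* If $\Gamma(\mathbf z)\le\Gamma(\mathbf z_0)$, then (2) bounds $\mathrm{KL}(q_{\mathbf z^*}\|p_{\mathbf z})$. Since $q_{\mathbf z^*}$ has full support, every probability $p_{\mathbf z}(\mathbf x)$ is then bounded below by a positive constant that does not depend on $\mathbf z$ or $\alpha$. So for some $c>0$, the compact convex set $C=\{\mathbf z\in\mathbb L_M:\mathbf z\ge c\}$ contains $\mathbf z_0$ and the BP output at every such $\mathbf z$. Choose $L>0$ with $\|W_{\mathbf z}-W_{\mathbf z'}\|_\infty\le L\|\mathbf z-\mathbf z'\|_\infty/M$ on $C$, and let $\alpha_0=1/(1+L^2)$.

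Assume inductively that $\mathbf z\in C$ and $\Gamma(\mathbf z)\le\Gamma(\mathbf z_0)$. Then $\mathbf z^+\in C$ and $\|\Delta\|_\infty\le L\alpha\|q_{\mathbf z}-p_{\mathbf z}\|_1$. Monotonicity of $\nabla\ell$ gives $\mathbb E\Delta\le\mathbb E_{q_{\mathbf z}}\Delta$. Since $\Delta$ is a sum of edge functions, it follows that

$$\mathbb E\Delta\le(1-\alpha)\mathbb E_{q_{\mathbf z}}\Delta+\alpha\,\mathbb E\Delta=\mathbb E_{q_{\mathbf z^+}}\Delta.$$

Hoeffding's lemma gives $m\le\mathbb E\Delta+\|\Delta\|_\infty^2/2$. Because $L^2\alpha^2\le\alpha(1-\alpha)$, inequality (3) now gives $\Gamma^+\le(1-\alpha)\Gamma$. □

The theorem places no restriction on the growth of the gradient near the boundary, but it gives no useful value of $\alpha_0$. For separable evidence, we can replace Hoeffding's lemma by the bound behind generalized iterative scaling (Darroch & Ratcliff, 1972). Suppose $\Delta=\sum_ac_av_af_a$, where $c_a\ge0$ and $\sum_ac_af_a\le1$ pointwise. Convexity of the exponential gives $e^\Delta-1\le\sum_ac_af_a(e^{v_a}-1)$. Writing $s_a=\mathbb Ef_a$, we obtain

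$$m\le e^m-1\le\sum_ac_as_a(e^{v_a}-1).\tag{4}$$

Define the ratios

$$r_a=\frac{s_a}{u_a},\qquad\sigma_a=\frac{u_a^+}{u_a}=(1-\alpha)(1+\beta r_a),\qquad\rho_a=\frac{s_a}{u_a^+}=\frac{r_a}{\sigma_a}.$$

**Lemma 1.** *For separable evidence, let $\kappa_a\ge0$ satisfy*

$$u_a^+\big(\ell_a'(u_a^+)-\ell_a'(u_a)\big)=\kappa_a(u_a^+-u_a).$$

*Then $\Delta=\beta\sum_a\kappa_a(1-\rho_a)f_a$. If moreover $\beta\sum_a\kappa_af_a\le1$ pointwise, then $m\le\mathbb E_{q_{\mathbf z^+}}\Delta$ and $\Gamma^+\le(1-\alpha)\Gamma$.*

*Proof.* We have $W=-\sum_a\ell_a'(u_a)f_a$ and $u_a^+-u_a=\beta(s_a-u_a^+)$, which gives the formula for $\Delta$. Apply (4) with $c_a=\beta\kappa_a$ and $v_a=1-\rho_a$. Since $\rho e^{1-\rho}\le1$,

$$m\le\sum_a\beta\kappa_au_a^+\big(\rho_ae^{1-\rho_a}-\rho_a\big)\le\sum_a\beta\kappa_au_a^+(1-\rho_a)=\mathbb E_{q_{\mathbf z^+}}\Delta .$$

The last claim follows from (3). □

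### 3.2. An Explicit Damping Parameter

From now on the evidence is Poisson. Put $w_a=\eta_a/u_a$. Then $W=\sum_aw_af_a\ge0$, and we may take $\kappa_a=w_a$ in Lemma 1, whose condition becomes $\beta W\le1$. Note that $\mathbb E_{q_{\mathbf z}}W=Y$. Let $R=\mathbb EW=\sum_a\eta_ar_a$. We will use

$$0\le A\le R,\qquad W\le D+A,\qquad\Gamma\le D+A-Y.\tag{5}$$

The first holds because $W\ge0$ and $R-A=\mathrm{KL}(p_{\mathbf z}\|p)$. The second holds because $p_{\mathbf z}\le1$. The third holds because $\Gamma=\mathrm{KL}(q_{\mathbf z}\|p)-Y+A$.

The quantity $A$ may be enormous at the start. The next lemma shows that it cannot remain so. While $A$ is large, each step multiplies some of the $u_a$ by large factors, and no $u_a$ can fall below $1-\alpha$ times its previous value. Write $J=\max_a\log(1/u_a)$, evaluated at $\mathbf z_0$. For the default start, $J\le D$.

**Lemma 2.** *If $\gamma\Lambda_b<1$, then $\beta A(\mathbf z_{t_0})<b$ for some $t_0\le\Lambda_bJ/(1-\gamma\Lambda_b)$.*

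*Proof.* Let

$$\Phi=\sum_a\frac{\log(1/u_a)}{\log(1+b/\eta_a)}.$$

This is non-negative, and initially it is at most $\Lambda_bJ$. Put $\omega_a=\beta\eta_ar_a/b$. Since the logarithm is increasing and concave,

$$\Phi-\Phi^+=\sum_a\frac{\log(1+\omega_ab/\eta_a)}{\log(1+b/\eta_a)}-\gamma\Lambda_b\ge\sum_a\min\{1,\omega_a\}-\gamma\Lambda_b .$$

If $\beta A\ge b$, then $\sum_a\omega_a=\beta R/b\ge1$ by (5), so $\Phi$ decreases by at least $1-\gamma\Lambda_b$. Starting from $t=0$, this can happen at most $\Lambda_bJ/(1-\gamma\Lambda_b)$ times in a row. □

**Theorem 2.** *Consider Poisson evidence on a tree.*

*(a) If $B\ge\max\{Y,A(\mathbf z_0)\}$ and $\alpha\le1/(1+D+B)$, then $\Gamma(\mathbf z_t)\le(D+B-Y)(1-\alpha)^t$ for all $t$.*

*(b) If $\alpha\le1/(1+D+\Lambda)$, then NLBP converges to $\mathbf z^*$ from every positive start. More precisely, there is $t_0\le\Lambda J/(1-\beta D-\gamma\Lambda)$ such that $\Gamma(\mathbf z_t)\le\beta^{-1}(1-\alpha)^{t-t_0}$ for all $t\ge t_0$.*

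*Proof.* (a) The condition on $\alpha$ says that $\beta(D+B)\le1$. If $A\le B$, then $\beta W\le1$ by (5). Lemma 1 gives $\Gamma^+\le(1-\alpha)\Gamma$, and also

$$m\le\mathbb E_{q_{\mathbf z^+}}(W^+-W)=Y-\big((1-\alpha)Y+\alpha R\big)\le\alpha(Y-A).$$

Hence $A^+\le(1-\alpha)A+\alpha Y\le B$. The claim follows by induction and the last inequality in (5).

(b) Let $b=1-\beta D$, so that $\beta\Lambda\le b<1$. Concavity of the logarithm gives $\Lambda_b\le\Lambda/b$, and thus $\gamma\Lambda_b\le\gamma/\beta<1$. Lemma 2 provides $t_0\le\Lambda J/(b-\gamma\Lambda)$ with $A(\mathbf z_{t_0})<b/\beta$. Apply (a) from time $t_0$ with $B=b/\beta$. This is allowed because $B\ge\Lambda\ge Y$ and $D+B=1/\beta$. □

For example, with the default start and $\beta=1/(2D+2\Lambda)$, the initial phase lasts at most $2\Lambda D$ iterations.

### 3.3. Starting Points for Node and Edge Evidence

A start computed from the counts removes both the initial phase and the dependence on $\Lambda$.

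**Corollary 1.** *Let $k=2$ if the features are indicators of distinct node cells. Let $k=2\nu$ if they are indicators of distinct edge cells, where $\nu$ is the maximum degree of $G$. There is an explicit positive start from which NLBP with $\alpha=1/(1+D+kY)$ satisfies $F(\mathbf z_t)-F(\mathbf z^*)\le\epsilon$ whenever*

$$t\ge(1+D+kY)\log\frac{M(D+(k-1)Y)}\epsilon .$$

*Proof.* For a node or edge $g$, let $Y_g$ be the sum of the $\eta_a$ in its table. Let $\mu_g$ be the equal mixture of the uniform distribution on the table and the distribution with masses $\eta_a/Y_g$. If $Y_g=0$, let $\mu_g$ be uniform.

For node evidence, start from the marginals of $\prod_i\mu_i$. For edge evidence, partition the edges of the tree into $\nu$ matchings. For each matching, take the product of $\mu_g$ over its edges and of uniform distributions on the unmatched nodes. Start from the marginals of the average of these $\nu$ distributions.

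In both cases $w_a\le kY_g$ for every observed cell $a$ of table $g$. A configuration occupies one cell of each table, so $W\le kY$ and $A(\mathbf z_0)\le kY$. Apply Theorem 2(a) with $B=kY$, followed by (2). □

### 3.4. Convergence up to the Critical Damping

Lemma 1 requires $\beta W\le1$. To reach the critical damping we must allow $\beta W$ to approach 2, and for this we use a different Lyapunov function:

$$Q=\sum_a\eta_a(r_a-1)^2 .$$

It is modeled on the quadratic function that MacArthur (1970) introduced for competing species, and that Baigent et al. (2023) applied to the planar Ricker map with growth rates up to 2. The additional difficulty here is the normalization of $p_{\mathbf z}$, since a sudden drop in $A$ inflates all the ratios $r_a$ at once. We show that the iterates eventually reach a region where such drops cannot occur.

**Theorem 3.** *Consider Poisson evidence on a tree. Suppose $\beta(D+1000\,Y)\le2$, and let $b=2-\beta D$. If $\gamma\Lambda_b<1$, then NLBP converges geometrically to $\mathbf z^*$ from every positive start. Without the condition on $\Lambda_b$, the same holds for every positive start with $\beta A(\mathbf z_0)\le b$.*

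*Proof.* Since $D\ge\log4$, we have $\beta<3/2$. Hence $\alpha<3/5$ and $\sigma_a>2/5$. By Lemma 1,

$$\Delta=\beta W-U,\qquad\text{where }U=\beta\sum_aw_a\rho_af_a\ge0 .$$

*Step 1: eventually $\beta W\le2$ at every iteration.* Suppose $\beta A\le b$. Then $\beta W\le2$ by (5). Apply (4) with $c_a=\beta w_a/2$ and $v_a=2(1-\rho_a)$. Since $\rho e^{2(1-\rho)}\le e/2$,

$$m\le\frac\beta2\sum_a\eta_a\Big(\frac e2\sigma_a-r_a\Big)=\frac\beta2\Big[\frac e2(1-\alpha)Y-\Big(1-\frac{e\alpha}2\Big)R\Big].$$

For $\alpha<3/5$ we have $\frac e2(1-\alpha)\le3(1-\frac{e\alpha}2)$. With $\theta=\frac\beta2(1-\frac{e\alpha}2)\in(0,1)$, this gives

$$m\le\theta(3Y-R).\tag{6}$$

Because $R\ge A$ and $3Y\le b/\beta$, it follows that $A^+\le(1-\theta)A+3\theta Y\le b/\beta$. So the inequality $\beta A\le b$ persists once it holds. It holds at some time, either by assumption or by Lemma 2. We consider only iterations from that time on.

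*Step 2: at some iteration, $Q\le426\,Y$.* Fix $\xi>0$. Since $A\ge0$ always, some step has $m\ge-\xi$. At that step, (6) gives $R\le3Y+\xi/\theta$.

Write $(x)_+=\max\{x,0\}$. Since $\Delta\le2$, we have $(e^\Delta-1)_+\le4(\Delta)_+$. Also, $\rho_a<1$ implies $\sigma_a<1$. Therefore

$$\mathbb E(e^\Delta-1)_+\le4\beta\sum_a\eta_a\sigma_a\rho_a(1-\rho_a)_+\le\beta Y,$$

and so

$$\mathbb E(1-e^\Delta)_+=\mathbb E(e^\Delta-1)_++1-e^m\le\beta Y+\xi .$$

Next, $s_a^+=e^{-m}\mathbb E[f_ae^\Delta]$, so the Cauchy–Schwarz inequality gives $(s_a^+)^2\le e^{2\xi}s_a\mathbb E[f_ae^{2\Delta}]$. Using $\eta_a\sigma_a=w_au_a^+$, we get

$$\sum_a\eta_a\sigma_a(r_a^+)^2=\sum_a\frac{w_a(s_a^+)^2}{u_a^+}\le\frac{e^{2\xi}}\beta\,\mathbb E[Ue^{2\Delta}].$$

Since $xe^{-2x}\le1-e^{-x}$ for $x\ge0$,

$$Ue^{2\Delta}=\beta We^{2\Delta}-\Delta e^{2\Delta}\le e^4\beta W+(1-e^\Delta)_+ .$$

Combining these bounds,

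$$\sum_a\eta_a\sigma_a(r_a^+)^2\le e^{2\xi}\big(e^4(3Y+\xi/\theta)+Y+\xi/\beta\big).$$

As $3e^4+1<170$, the right side is at most $170\,Y$ if $\xi$ was chosen small enough. From $\sigma_a>2/5$ and $(r-1)^2\le r^2+1$ we conclude that $Q^+\le426\,Y$.

*Step 3: if $Q\le426\,Y$, then $Q$ contracts.* If $r_a\ge1$ then $\rho_a\le r_a$, and if $r_a<1$ then $\rho_a<1$. Jensen's inequality therefore gives

$$-m\le-\mathbb E\Delta=\beta\sum_a\eta_ar_a(\rho_a-1)\le\beta\sum_a\eta_ar_a(r_a-1)_+ .$$

We have $W\le D+R$ by (5), and $r+r(r-1)_+=\max\{r,r^2\}\le2(r-1)^2+2$. Hence, pointwise,

$$\beta W-m\le\beta(D+2Q+2Y)\le2 .$$

Put $v=\Delta-m$ and $h=e^v-1$. Then $\mathbb Eh=0$ and $U=\beta W-m-v\le2-v$. Moreover,

$$r_a^+-1=(\rho_a-1)+\mathbb E[f_ah]/u_a^+ .$$

Square this identity, multiply by $\eta_a\sigma_a=w_au_a^+$, and sum over $a$. Using $(\mathbb E[f_ah])^2\le s_a\mathbb E[f_ah^2]$, we obtain

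$$
\begin{aligned}
\sum_a\eta_a\sigma_a(r_a^+-1)^2-\sum_a\eta_a\sigma_a(\rho_a-1)^2
&\le\beta^{-1}\,\mathbb E[Uh^2-2\Delta h]\\
&\le\beta^{-1}\,\mathbb E\big[h\,\big((2-v)h-2v\big)\big].
\end{aligned}
$$

The function $\psi(v)=(2-v)(e^v-1)-2v$ has $\psi(0)=0$ and $\psi'(v)=(1-v)e^v-1\le0$. So $h\,\psi(v)\le0$, and the right side is non-positive. Since $\rho_a-1=(1-\alpha)(r_a-1)/\sigma_a$, we conclude that

$$Q^+\le\frac{(1-\alpha)^2}{(\min_a\sigma_a)^2}\,Q=\frac Q{(1+\beta\min_ar_a)^2}.\tag{7}$$

*Step 4: convergence.* By Step 1, $0\le W\le2/\beta$. Hence $p_{\mathbf z}\ge e^{-2/\beta}p$, and $r_a\ge s_a\ge e^{-D-2/\beta}$. By Step 2 and (7), $Q$ tends to zero geometrically. Since $|u_a^+-u_a|\le\alpha|r_a-1|$, each $u_a$ converges geometrically. Also $u_a\ge\beta\eta_a/2$, because $\beta W\le2$ and $\max f_a=1$.

It follows that the weights $w_a$ converge geometrically, and so the BP outputs converge geometrically to some positive $\bar{\mathbf z}$. The damped averages $\mathbf z_t$ converge geometrically to the same limit. By continuity $q_{\bar{\mathbf z}}=p_{\bar{\mathbf z}}$, and (2) gives $\bar{\mathbf z}=\mathbf z^*$. □

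We have not optimized the constant 1000. It has no effect to leading order when each count is small compared with the population.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is $\eta_0>0$, depending only on $\varepsilon$, with the following property. On any tree, if every count is at most $\eta_0M$ and*

$$\frac\alpha{1-\alpha}\le(1-\varepsilon)\min\Big\{\frac2D,\frac1\Lambda\Big\},$$

*then NLBP converges geometrically to $\mathbf z^*$ from every positive start.*

*Proof.* We have $b=2-\beta D\ge2\varepsilon$. As $\eta\to0$, the ratio $\log(1+1/\eta)/\log(1+2\varepsilon/\eta)$ tends to 1. So for small $\eta_0$ we have $\Lambda_b<\Lambda/(1-\varepsilon)$, and thus $\gamma\Lambda_b<1$. Also $\beta Y\le Y/\Lambda\le\max_a\eta_a\log(1+1/\eta_a)$, which is at most $2\varepsilon/1000$ for small $\eta_0$. Theorem 3 applies. □

## 4. Evaluation of the Bounds

We evaluate Corollary 2 on two families of models, one for each term of the minimum. In both, $G$ is a single edge and $\phi(x_1,x_2)=\pi(x_1)$ for a positive distribution $\pi$. Only the first node is observed, with a common detection rate. Its normalized table $\mathbf u$ evolves by

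$$u_a^+=(1-\alpha)u_a+\alpha s_a,\qquad s_a\propto\pi(a)\,e^{\eta_a/u_a}.$$

### 4.1. Many Observed Cells: Rotation

Let $\mathcal X=\{0,\dots,N-1\}$ with $N\ge2$, and give every cell the count $\eta M$, where $\eta\le1/N$. If BP placed all of its mass on the currently emptiest cell, the cells would be refilled in turn, and the table would run through the cyclic shifts of the distribution

$$\zeta_j=\frac{\alpha(1-\alpha)^j}{1-(1-\alpha)^N},\qquad j=0,\dots,N-1 .$$

The actual iterates can follow this pattern forever. Write $\underline\zeta=\zeta_{N-1}$ and $\delta=\alpha\underline\zeta/3$.

**Theorem 4.** *Suppose $\min_a\pi(a)\ge\underline\zeta$ and*

$$(1-\alpha)^{-(N-1)}\ge1+\frac{300}\eta\log\frac1\eta .\tag{8}$$

*If $\|\mathbf u(0)-\zeta\|_\infty\le\delta$, then $|u_a(t)-\zeta_{(a+t)\bmod N}|\le\delta$ for all $a$ and $t$. In particular, NLBP does not converge.*

*Proof.* Let $\tau=\alpha/\underline\zeta=(1-\alpha)^{-(N-1)}-(1-\alpha)$ and $x=\eta\tau$. By (8), $x\ge300\log(1/\eta)>200$. Also by (8), $\gamma N\ge2$, so $\alpha\ge1-e^{-2/N}\ge1/N\ge\eta$. We have $x/14\ge2\log x$ and $x/14\ge\log3+5\log(1/\eta)$. Adding these,

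$$\frac x7\ge\log\frac{3x^2}{\eta^5}\ge\log\frac{3\tau^2}{\alpha^3}=\log\frac1{\delta\underline\zeta}.\tag{9}$$

Assume the claimed bound at time $t$, and let $o$ be the cell with $o+t\equiv N-1\pmod N$. Since $\zeta_{N-2}\ge(1+\alpha)\underline\zeta$,

$$u_o\le(1+\alpha/3)\underline\zeta,\qquad u_a\ge(1+2\alpha/3)\underline\zeta\quad(a\ne o).\tag{10}$$

Therefore, for $a\neq o$,

$$w_o-w_a\ge\frac{\eta}{\underline\zeta}\cdot\frac{\alpha/3}{(1+\alpha/3)(1+2\alpha/3)}\ge\frac x7 .$$

By (9), $1-s_o\le e^{-x/7}/\pi(o)\le\delta$. So $\mathbf s$ is within $\delta$ of the point mass at $o$ in every coordinate.

Now $(1-\alpha)\zeta_j=\zeta_{j+1}$ for $j<N-1$, and $(1-\alpha)\zeta_{N-1}+\alpha=\zeta_0$. The error at time $t+1$ is thus at most $(1-\alpha)\delta+\alpha\delta=\delta$, which completes the induction. Each coordinate satisfies each of the two inequalities in (10) infinitely often, so it has no limit. □

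Two choices of $\pi$ are of interest.

**Uniform prior.** Here $D=2\log N$ and the minimizer is uniform. The linearized update of $\mathbf u$ multiplies deviations by $1-\alpha(1+N\eta)$, so the minimizer is locally stable for *every* $\alpha\in(0,1)$. Take $M=N$ individuals and a count of one in each cell. Theorem 2 gives convergence from every start for $\alpha\le(1-o(1))\log N/N$. Theorem 4 gives an open set of non-convergent starts for all $\alpha\ge(1+o(1))\log N/N$.

**Default start.** If $\pi=\zeta$, the default start is $\mathbf u(0)=\zeta$, so the algorithm fails with its published initialization. When (8) holds with equality, $D=\log(N\tau/\alpha)=O(\log(1/\eta))$. For $\eta=1/N$ this gives $\alpha(1+D+\Lambda)\to1$. Hence the numerator 1 in the condition of Theorem 2(b) cannot be replaced by any larger constant, even for the default start.

### 4.2. An Unlikely Cell: Instability

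Let $\mathcal X=\{0,1\}$. Give cell 1 the count $\eta M$, with $\eta\le1/2$, and give cell 0 the count zero. For $K\ge1$, choose

$$\frac{\pi(1)}{\pi(0)}=e^{-K}\frac{\eta}{K-\eta}.$$

Then $D=\log(2/\pi(1))\le K+\log(2K/\eta)$.

**Theorem 5.** *If $\alpha\ge2/K$, then NLBP fails to converge for all but countably many starting values $u_1\in(0,1)$.*

*Proof.* The update is $u\mapsto g(u)=(1-\alpha)u+\alpha s(u)$, where

$$\frac{s(u)}{1-s(u)}=\frac{\pi(1)}{\pi(0)}\,e^{\eta/u}.$$

Since $s$ is decreasing, the only fixed point is $u^*=\eta/K$. No orbit tends to 0 or 1, because $s(0^+)=1$ and $s(1)<1$. We have

$$g'(u^*)=1-\alpha(1+K-\eta)<-1,$$

so an orbit can converge to $u^*$ only by landing on it. The map $g$ is real-analytic and non-constant on $(0,1)$, so every point has at most countably many preimages. Only countably many orbits can therefore land on $u^*$. □

Thus no damping parameter chosen from the counts alone works for all potentials. Unlike the rotation, this failure cannot be avoided on any open set of starts.

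### 4.3. The Critical Damping

Fix $N$, a rational $\eta>0$, and $\bar D$. Consider all tree models with Poisson evidence that have $D\le\bar D$ and at most $N$ non-zero counts, each at most $\eta M$. Let $\alpha^*(N,\eta,\bar D)$ be the largest $\bar\alpha\le1$ such that, for every $\alpha<\bar\alpha$, NLBP converges on all of these models from every positive start.

**Corollary 3.** *Let $N\to\infty$ with $e^{-o(\sqrt N)}\le\eta\le1/N$ and $\bar D\ge2\log N$. Then*

$$\alpha^*(N,\eta,\bar D)=(1+o(1))\min\Big\{\frac2{\bar D},\ \frac{\log(1/\eta)}N\Big\}.$$

*Proof.* Let $\bar\Lambda=N/\log(1/\eta)$. Every model in the class has $\Lambda\le\bar\Lambda$, and the minimum tends to zero. The lower bound on $\alpha^*$ therefore follows from Corollary 2.

For the upper bound, use the uniform prior in Theorem 4 with equality in (8). This model is in the class, and NLBP fails on it for some $\alpha<\gamma=(1+o(1))/\bar\Lambda$. That settles the case $\bar D\le\bar\Lambda$.

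If $\bar D>\bar\Lambda$, then $\log(1/\eta)=o(\bar\Lambda)=o(\bar D)$. So $K=\bar D-\log(2\bar D/\eta)$ equals $(1-o(1))\bar D$ and satisfies $K+\log(2K/\eta)\le\bar D$. The model of Theorem 5 is then in the class, and NLBP fails on it for $\alpha=2/K=(1+o(1))\,2/\bar D$. □

## 5. Conclusion

For convex energies on trees with a locally Lipschitz gradient, the convergence and positivity that Sun et al. (2015) assumed both follow from sufficient damping. For Poisson evidence, a safe damping parameter can be computed in advance from the potentials and the counts, and the worst-case critical value is asymptotically $\min\{2/D,1/\Lambda\}$. A start computed from the counts removes the second term and gives an iteration bound that is logarithmic in both the population size and the inverse error.

These results concern the feasibility-preserving schedule, and the threshold is exact in the worst case rather than for each model. We have not treated arbitrary update orders, non-convex energies, or non-differentiable evidence such as Laplace noise.

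## References

Bach, F. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1):115–129, 2015.

Baigent, S., Hou, Z., Elaydi, S., Balreira, E. C., and Luís, R. A global picture for the planar Ricker map: convergence to fixed points and identification of the stable/unstable manifolds. *Journal of Difference Equations and Applications*, 29, 2023.

Chen, F., Ren, Z., and Wang, S. Entropic fictitious play for mean field optimization problem. *Journal of Machine Learning Research*, 24, 2023.

Darroch, J. N. and Ratcliff, D. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43(5):1470–1480, 1972.

Ghadimi, S. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Mathematical Programming*, 173:431–464, 2019.

MacArthur, R. Species packing and competitive equilibrium for many species. *Theoretical Population Biology*, 1(1):1–11, 1970.

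Nitanda, A., Oko, K., Wu, D., Takenouchi, N., and Suzuki, T. Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957, 2023.

Peña, J. Affine invariant convergence rates of the conditional gradient method. *SIAM Journal on Optimization*, 33, 2023.

Ringh, A., Haasler, I., Chen, Y., and Karlsson, J. Graph-structured tensor optimization for nonlinear density control and mean field games. arXiv:2112.05645, 2021.

Sheldon, D. and Dietterich, T. G. Collective graphical models. In *Advances in Neural Information Processing Systems (NIPS)*, pp. 1161–1169, 2011.

Sheldon, D., Sun, T., Kumar, A., and Dietterich, T. G. Approximate inference in collective graphical models. In *International Conference on Machine Learning (ICML)*, pp. 1004–1012, 2013.

Singh, R., Haasler, I., Zhang, Q., Karlsson, J., and Chen, Y. Inference with aggregate data: an optimal transport approach. arXiv:2003.13933, 2020.

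Sun, T., Sheldon, D., and Kumar, A. Message passing for collective graphical models. In *International Conference on Machine Learning (ICML)*, 2015.

Vilnis, L., Belanger, D., Sheldon, D., and McCallum, A. Bethe projections for non-local inference. arXiv:1503.01397, 2015.

Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

Zhao, R. and Freund, R. M. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming*, 2023. arXiv:2010.08999.

Zhao, R. and Zhu, Q. A generalized Frank–Wolfe method with "dual averaging" for strongly convex composite optimization. arXiv:2106.15786, 2021.
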